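\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}
\newcommand{\abs}[1]{\lvert#1\rvert}

\begin{document}
\title{Distances from conditional automatic complexity:\\ a short proof and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Distances from conditional automatic complexity}
\institute{}
\maketitle

\begin{abstract}
Kjos-Hanssen (2023) used conditional nondeterministic automatic complexity to define a Jaccard distance $J$ and a Normalized Information Distance $J_{\max}$ on words of a fixed length, taken up to renaming of letters, and asserted that both are metrics. We prove the assertion for $J$ from a single inequality about automata. The assertion for $J_{\max}$ is false: the triangle inequality fails for binary words of every length $n\ge 242$. Our proof for $J$ also shows that $2J_{\max}/(1+J_{\max})$ is a metric.
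\end{abstract}

\section{Introduction}

This note gives a short proof that the Jaccard distance $J$ of Kjos-Hanssen \cite{KH23} is a metric. That is the first half of the main result of \cite{KH23} (Theorem 10 there).\footnote{All numbering and comparisons refer to the arXiv version of \cite{KH23}.} The second half (Theorem 21) says the same of $J_{\max}$, an analogue of the distance of Li, Chen, Li, Ma, and Vit\'anyi (2004) \cite{LCLMV}. We do not prove the second half as stated, because it is false. We refute it in Theorem~\ref{thm:false} and correct it in Theorem~\ref{thm:repair}.

The proof for $J$ in \cite{KH23} rests on four facts about automata: a chain rule, a relativized chain rule, monotonicity in the word, and monotonicity in the condition. Only the first is proved there. We replace all four by one \emph{substitution inequality}, Lemma~\ref{lem:sub}, whose proof is a single product construction. The inequalities that we then need are its special cases in which some of the words are constant. The whole proof consists of that lemma and Theorem~\ref{thm:J}, and it uses no outside result.

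Our NFAs have one initial state and no $\varepsilon$-moves. A \emph{walk} is a sequence of consecutive labeled edges. It is \emph{accepting} if it leads from the initial state to a final state.

\begin{definition}[{\cite{HK15,SW01}}]
For a word $x$ of length $n$, the nondeterministic automatic complexity $A_N(x)$ is the least number of states in an NFA that has exactly one accepting walk of length $n$ and reads $x$ along it.
\end{definition}

\section{Conditional complexity and substitution}

Fix $n\ge 1$. In this section all words have length $n$, and their alphabets may differ.

\begin{definition}[Track]
The word $x\#y$ is $(x_1,y_1)(x_2,y_2)\dots(x_n,y_n)$.
\end{definition}

In an NFA over a product alphabet we write the label $(b,a)$ as $b/a$, and call $b$ its \emph{input} and $a$ its \emph{output}. Each walk thus has an input word and an output word.

\begin{definition}[{\cite[Definition 5]{KH23}}]
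An NFA \emph{computes $x$ from $y$} if exactly one of its accepting walks has input $y$, and this walk has output $x$. The least number of states in such an NFA is $A_N(x\mid y)$.
\end{definition}

We write $h(x\mid y)=\log_2A_N(x\mid y)$ and $h(x)=\log_2A_N(x)$. By the definitions, $h(x)=h(x\mid 0^n)$, and no value of $h$ changes when the letters of a word are renamed bijectively. In particular we may identify $x\#y$ with $y\#x$, and $0^n\#x$ with $x$.

The next lemma says that replacing a track $y$ by $x$ costs at most $h(x\mid y)$. Its proof is the classical composition of transducers, of which the product in \cite[Theorem 3]{KH23} is also an instance. What makes one lemma suffice is the extra track $w$, which is passed along untouched.

\begin{lemma}[Substitution]\label{lem:sub}
For all words $w,x,y,z$ of length $n$,
\[
h(w\#x\mid z)\le h(x\mid y)+h(w\#y\mid z).
\]
\end{lemma}
\begin{proof}
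Let $M$ compute $w\#y$ from $z$ along the walk $W$, and let $M'$ compute $x$ from $y$ along $W'$. Form an NFA $P$ whose states, initial state and final states are the pairs of those of $M$ and $M'$. It has an edge
\[
(p,p')\xrightarrow{c/(e,a)}(q,q')
\]
whenever, for some letter $b$, there are edges $p\xrightarrow{c/(e,b)}q$ in $M$ and $p'\xrightarrow{b/a}q'$ in $M'$. It suffices to show that $P$ computes $w\#x$ from $z$.

The walks $W$ and $W'$ combine to an accepting walk of $P$ with input $z$ and output $w\#x$. Conversely, take any accepting walk of $P$ with input $z$, and choose a letter $b$ as above at each step. This gives accepting walks of $M$ and $M'$. The first has input $z$, so it is $W$. Hence the chosen letters spell $y$, and the second is $W'$. These two walks determine the walk of $P$. \qed
\end{proof}

Setting $w$, or $z$, or both equal to $0^n$ gives, respectively,
\begin{align}
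h(x\mid z)-h(y\mid z)&\le h(x\mid y),\label{eq:w}\\
h(w\#x)-h(w\#y)&\le h(x\mid y),\label{eq:z}\\
h(x)-h(y)&\le h(x\mid y).\label{eq:wz}
\end{align}

\section{The Jaccard distance}

Let $X$ be a set of words of length $n$ in which no word is a bijective renaming of another. The space used in \cite{KH23} is $X=0\{0,1\}^{n-1}$. Put
\[
d(x,y)=h(x\mid y)+h(y\mid x),\qquad I(x,y)=h(x)+h(y)-h(x\#y).
\]
Both functions are symmetric. The first is the analogue of Shannon's entropy metric \cite{Sh53}, and the second of mutual information. The Jaccard distance of \cite[Theorem 10]{KH23} is
\[
J(x,y)=\frac{d(x,y)}{d(x,y)+I(x,y)},\qquad\text{where }0/0=0.
\]

\begin{theorem}\label{thm:J}
$J$ is a metric on $X$. In particular, it is a metric on $0\{0,1\}^{n-1}$ for every $n\ge1$.
\end{theorem}
\begin{proof}
One state suffices to copy a word, so $d(x,x)=0$. A one-state NFA computing $x$ from $y$ has exactly one loop with input $b$ for each letter $b$ of $y$, so $y_i=y_j$ implies $x_i=x_j$. Hence if $d(x,y)=0$, then $x$ is a renaming of $y$, and so $x=y$. By \eqref{eq:w}, $d$ satisfies the triangle inequality, and thus is a metric.

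Taking $y=0^n$ in \eqref{eq:z} shows that $I\ge0$. By \eqref{eq:wz} and \eqref{eq:z},
\begin{equation}\label{eq:lip}
I(x,z)-I(x,y)=\bigl[h(z)-h(y)\bigr]+\bigl[h(x\#y)-h(x\#z)\bigr]\le d(y,z).
\end{equation}

So $J$ is symmetric and nonnegative, and it vanishes exactly on the diagonal. It remains to check the triangle inequality for distinct $x,y,z$. Let $s=d(x,z)>0$ and $t=d(y,z)>0$. Then
\[
J(x,y)\le\frac{s+t}{s+t+I(x,y)}\le\frac{s}{s+I(x,z)}+\frac{t}{t+I(y,z)}=J(x,z)+J(y,z).
\]
The first step uses $d(x,y)\le s+t$ and $I\ge0$. The second uses $I(x,z)\le t+I(x,y)$ and $I(y,z)\le s+I(x,y)$, both instances of \eqref{eq:lip}. \qed
\end{proof}

\begin{remark}
The last display is Sra's argument \cite{Sra} for the Jaccard distance of sets, in the form given by Kjos-Hanssen \cite[Lemma 5]{KH22}. The proof in \cite{KH23} ends with the same step and also passes through \eqref{eq:lip}. It reaches \eqref{eq:lip} by way of the triple track $y\#(x\#z)$, the chain rule and the two monotonicity properties, whereas here each bracket is an instance of Lemma~\ref{lem:sub}.
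\end{remark}

\section{The Normalized Information Distance}

Put $D(x,y)=\max\{h(x\mid y),h(y\mid x)\}$ and $m(x,y)=\max\{h(x),h(y)\}$. The second distance of \cite{KH23} is\footnote{Definition 11 of \cite{KH23} abbreviates $A_N$ to $A$, as the paragraph before it makes clear.}
\[
J_{\max}(x,y)=\frac{D(x,y)}{m(x,y)},\qquad\text{where }0/0=0.
\]
One state suffices to compute $0^n$ from any word. So \eqref{eq:w} gives $h(x\mid y)\le h(x\mid0^n)+h(0^n\mid y)=h(x)$, and hence $D\le m$.

For Kolmogorov complexity, Li et al.\ \cite[Claim V.5]{LCLMV} prove the triangle inequality up to a small error. When the intermediate point is the most complex of the three, they use symmetry of information, which fails for $A_N$ \cite[Theorem 8]{KH23}. Our counterexample falls in that case. Both of its lower bounds come from the following lemma. The proof, given in the Appendix, trades one cycle for another, a familiar device in this subject \cite{HK15,SW01}.

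\begin{lemma}\label{lem:pump}
Let $w=u00v$, where $\abs u=q$, $\abs v\ge q^2$, and the displayed occurrence of $00$ is the first in $w$. An NFA that accepts $w$ and no other word of length $\abs w$ has more than $q$ states.
\end{lemma}

\begin{theorem}\label{thm:false}
For every $n\ge242$, $J_{\max}$ violates the triangle inequality on $0\{0,1\}^{n-1}$.
\end{theorem}
\begin{proof}
Write $v^\omega=vvv\cdots$. Let $x$, $z$, $y$ be the prefixes of length $n$ of the following words:
\[
\begin{array}{r@{\quad}l@{\;=\;}l}
x:&0110\ 0110\ 0110\ 0100\ 0100\ 0100\cdots&(0110)^2\,011\,(0010)^\omega,\\
z:&0101\ 0101\ 0101\ 0110\ 0110\ 0110\cdots&(01)^6\,(0110)^\omega,\\
y:&0000\ 0000\ 0000\ 0010\ 1010\ 1010\cdots&0^{13}\,(01)^\omega.
\end{array}
\]

\emph{Upper bounds.} A prefix of $uv^\omega$ has complexity at most $\abs u+\abs v$, as shown by a path reading $u$ that leads into a cycle reading $v$. Hence $A_N(x)\le15$ and $A_N(y)\le15$.

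For $e\in\{0,1\}$, let $T_e$ have states $0$ and $1$, both final, with initial state $e$. For all states $s,t$ it has an edge from $s$ to $t$ with input $t$ and output $(s+t+e)\bmod2$. Comparing the rows above, we see that $T_0$ computes $z$ from $x$ and $T_1$ computes $y$ from $z$. The two edges leaving each state differ both in input and in output, so exchanging inputs with outputs reverses these computations. Hence $D(x,z)\le1$ and $D(z,y)\le1$.

\emph{Lower bounds.} The first $00$ in $z$ is preceded by $15$ letters and followed by $n-17\ge15^2$ letters. By Lemma~\ref{lem:pump}, $A_N(z)\ge16$.

Let $M$ compute $x$ from $y$ along the walk $W$. The first $14$ letters of $y$ are all $0$, and those of $x$ form the word
\[
x'=011\;00\;110011001.
\]
Keep only the edges of $M$ with input $0$, label them by their outputs, and let the only final state be the one that $W$ reaches after $14$ steps. This NFA accepts $x'$. It accepts no other word of length $14$, since otherwise we could replace the first $14$ steps of $W$ and obtain a second accepting walk with input $y$. Lemma~\ref{lem:pump} with $q=3$ now gives $A_N(x\mid y)\ge4$.

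Altogether,
\[
J_{\max}(x,y)\ge\frac{2}{\log_215}>\frac14+\frac14\ge J_{\max}(x,z)+J_{\max}(z,y),
\]
as required. \qed
\end{proof}

\begin{remark}
With $a=m-D$, the argument in the Appendix of \cite{KH23} requires $a(x,z)\le a(x,y)+D(y,z)$. The inequality checked there has the larger term $m(y,z)$ in place of $D(y,z)$.
\end{remark}

The required inequality does hold with $2D(y,z)$. This yields a metric that orders pairs of words exactly as $J_{\max}$ does, and takes the values $0$ and $1$ on the same pairs.

\begin{theorem}\label{thm:repair}
$2J_{\max}/(1+J_{\max})$ is a metric on $X$, and in particular on $0\{0,1\}^{n-1}$ for every $n\ge1$.
\end{theorem}
\begin{proof}
The function equals $2D/(2D+a)$, where $a=m-D$ is symmetric and nonnegative. The function $D$ has the same zeros as $d$ and satisfies the triangle inequality by \eqref{eq:w}, so $2D$ is a metric. By \eqref{eq:wz},
\[
a(x,z)-a(x,y)\le\abs{h(z)-h(y)}+\bigl[D(x,y)-D(x,z)\bigr]\le2D(y,z).
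\]
This is \eqref{eq:lip} with $(2D,a)$ in place of $(d,I)$, so the last paragraph of the proof of Theorem~\ref{thm:J} applies unchanged. \qed
\end{proof}

\paragraph{Conclusion and open questions.}
One product construction accounts for the triangle inequalities of $J$ and of $2J_{\max}/(1+J_{\max})$, while $J_{\max}$ itself is not a metric on binary words of length $n\ge242$. We have not tried to minimize this length, and do not know the least $n$ at which $J_{\max}$ fails. We also do not know whether some constant $1<c<2$ makes $cD/(cD+a)$ a metric for all $n$.

\section*{Appendix}

\paragraph{Proof of Lemma~\ref{lem:pump}.}
Suppose that the NFA has at most $q$ states, and let $p_0,\dots,p_{\abs w}$ be the states along an accepting walk that reads $w$. Two of $p_0,\dots,p_q$ coincide, so part of $u$ is read along a closed walk of some length $\ell$ with $1\le\ell\le q$. Write $u00=\alpha\beta\gamma$, where $\beta$ is that part. Then $\gamma$ ends in $00$.

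Since $\abs v\ge q\ell$, the $q+1$ states $p_{q+2+j\ell}$, $0\le j\le q$, are defined, and two of them coincide. So part of $v$ is read along a closed walk of length $k\ell$ for some $k\ge1$.

Omit the second closed walk, and traverse the first $k$ more times. The result is an accepting walk of length $\abs w$, so it again reads $w$. Thus $w$ begins both with $\alpha\beta\gamma$ and with $\alpha\beta^{k+1}\gamma$. It follows that $\gamma$ is a prefix of $\beta^k\gamma$, and by iteration a prefix of $\beta^\omega$. Hence $\beta\gamma$ has period $\ell$, and the $00$ at its end also occurs $\ell$ positions earlier. This contradicts the assumption that it is the first $00$ in $w$. \qed

\end{document}
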